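# Removing the Floor: Last-Iterate Global Convergence of Gaussian Actor-Critic in Non-Concave Continuous MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Global convergence bounds for actor-critic (AC) methods with a Gaussian neural actor hold up to an error floor $\sqrt{\epsilon_{bias}}$. This floor can be of constant size as soon as the action value function has two peaks, a failure usually blamed on the unimodality of the policy. We show that, with continuous states, the architecture can remove the obstruction.

We give a multi-layer Gaussian actor on which stochastic policy gradient steps, with weight clipping and a small perturbation, bring the last iterate within $\epsilon$ of the optimum over all policies. This holds in every Lipschitz MDP with a covering start distribution, from every initialization, in time polynomial in $1/\epsilon$ for fixed dimensions. We assume no concavity, Fisher non-degeneracy or compatible approximation. With a target network, the same actor learns from one Markovian trajectory of length $\tilde{\mathcal O}(\epsilon^{-2-(p+q)/\alpha})$, where $p$ and $q$ are the state and action dimensions and $\alpha$ is the smoothness of the MDP. This rate is minimax optimal up to logarithms. The proof shows that any critic is nearly affine in the sorted weights of a hidden layer, and that the permutation symmetry of the layer acts as a projection.

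## 1 Introduction

Actor-critic methods for continuous control usually let a neural network output the mean of a Gaussian action, and move its weights along a gradient supplied by a critic (Mnih et al., 2016; Fujimoto et al., 2018). Gaur et al. (2024) asked for a theory that matches this practice in five respects: **M**ulti-layer networks, **M**arkovian samples, **C**ontinuous states and actions, the **L**ast iterate, and **G**lobal optimality (MMCLG). They state that $\tilde{\mathcal O}(\epsilon^{-3})$ samples give an optimality gap of

$$\epsilon+\tilde{\mathcal O}(\sqrt{\epsilon_{bias}})+\tilde{\mathcal O}(\sqrt{\epsilon_{approx}})+\text{a finite-width term}.$$

**Table 1.** Guarantees for continuous actions without concavity of the action value function. The rows rest on different assumptions.

| Reference | Actor | Last iterate | Error floor | Samples |
|---|---|---|---|---|
| Fatkhullin et al. (2023a) | Fisher non-degenerate | ✓ | actor | $\tilde{\mathcal O}(\epsilon^{-2})$ |
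| Gaur et al. (2024) | Gaussian, Fisher non-degenerate | ✓ | actor, critic | $\tilde{\mathcal O}(\epsilon^{-3})$ |
| Ganesh et al. (2025) | Fisher non-degenerate | ✗ | actor, critic | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| Huang et al. (2026) | Langevin sampler | ✓ | none | consistency |
| **Theorem 2** | **Gaussian** | ✓ | **none** | $\tilde{\mathcal O}(\epsilon^{-2-(p+q)/\alpha})$ |

The difficulty of global optimization is contained in $\epsilon_{bias}$, which measures how well the policy's score function fits the advantage. A Gaussian score is at most quadratic in the action, however large the network is. At a local maximum of a reward with two peaks, $\epsilon_{bias}$ is a constant (Proposition 1). Such examples have motivated replacing Gaussian actors by multimodal ones (Tessler et al., 2019). They leave open the question behind the MMCLG criteria:

*Can a Gaussian neural actor, trained only by gradient steps, reach the true optimum of a general continuous MDP in polynomial time?*

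For fixed dimensions and under state coverage, we show that it can. Our contributions are as follows.

- **Global optimality without a floor.** We specify an actor that depends only on the dimensions and a resolution parameter. On-policy AC with this actor converges to the unrestricted optimum, in the last iterate and from every initialization (Theorem 1). The objective is not regularized, and the algorithm never maximizes over actions.

- **The MMCLG criteria at the optimal rate.** With a target network and one uninterrupted trajectory, the sample complexity is $\tilde{\mathcal O}(\epsilon^{-2-(p+q)/\alpha})$ (Theorem 2). No algorithm has a smaller exponent (Theorem 3). The exponent is below 3 when $\alpha>p+q$, and it tends to 2 as $\alpha$ grows.

- **A mechanism.** Hidden layers and continuous states are usually treated as obstacles to the analysis. Here they produce the global convergence: together they make an arbitrary critic nearly affine in the sorted hidden weights (Lemma 1). Without the hidden layer, the same update can stay at a local maximum forever.

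## 2 Related Works

**Policy Gradient and Actor Critic:** Agarwal et al. (2021) introduced the transfer error $\epsilon_{bias}$. Together with Fisher non-degeneracy, it underlies the first three rows of Table 1. These works improve the rate at which the floor is approached. For tabular policies, gradient domination without a floor goes back to Kakade and Langford (2002) and Agarwal et al. (2021). We use their argument for an auxiliary mixture policy.

**Continuous Actions:** Exact global convergence of unimodal actors is known under structure. Examples are linear-quadratic control (Fazel et al., 2018; Chen and Agazzi, 2021; Rodriguez-Gil and Uribe, 2026) and convexity conditions on the advantage (Gao et al., 2026). Without structure, Gaussian policy gradient can converge to a local maximum (Tessler et al., 2019). The usual response is to change the policy family, for example to mixtures (He et al., 2026). The closest end-to-end result we know is that of Huang et al. (2026), who sample actions by Langevin dynamics on a neural critic. They prove consistency for multimodal critics with a quasi-polynomial sampling budget, and polynomial rates under strong concavity.

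**Nonparametric Rates:** Antos et al. (2007) analyze fitted Q-iteration for continuous actions, given an oracle that optimizes the actor globally. Maran et al. (2024) obtain a rate of the form in Theorem 2 with a value-based method and a generative model. The error propagation in Theorem 2 is standard, and Theorem 3 follows the construction for contextual bandits (Slivkins, 2014). The new point is that gradient steps on a Gaussian actor replace the oracle.

**Tools:** That an atomless state can replace randomization is classical (Dvoretzky et al., 1951; Feinberg and Piunovskiy, 2019). Those results concern which policies exist, whereas ours concern gradient dynamics. Linearizing a scalar function through distribution functions appears in Bach (2019), and moving and then sorting particles is familiar from conservation laws (Brenier, 2009). We also use the triangle-wave networks of Telgarsky (2016) and the Moreau envelope method of Davis and Drusvyatskiy (2019) and Fatkhullin et al. (2023b). As in Abbe and Sandon (2020), our network is designed so that gradient descent succeeds.

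## 3 Problem Formulation

The state space is $\mathcal S=[0,1]^p$ and the action space is $\mathcal A=[0,1]^q$. The MDP has transition density $P(s'|s,a)$, start density $\nu$ and discount $\gamma\in(0,1)$. Observed rewards lie in $[0,1]$ and have mean $r(s,a)$. The environment clips actions in $\mathbb R^q$ to $\mathcal A$, and we extend rewards, transitions and critics to $\mathbb R^q$ in the same way.

For a stationary policy $\pi$, let $Q^\pi$ and $V^\pi$ be its value functions and let $J(\pi)=\int\nu V^\pi$. Let $d^\pi$ be its normalized discounted state density. The optimal return over all policies is $J^*$, with value functions $Q^*$ and $V^*$. For a bounded function $F$, put

$$F^\sigma(s,a)=\mathbb E\,F(s,a+\sigma\xi),\qquad \xi\sim\mathcal N(0,I_q).$$

**Neural Network Parametrization.** Fix a power of two $N\ge4$ and let $M=N^q$. Split $\mathcal S$ into $N^p$ cubic *cells* of side $1/N$. Let $\phi(s)$ be the one-hot code of the cell containing $s$, which two layers of threshold units compute.

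For a power of two $k$, let $\mathsf T_k$ be the tent map $z\mapsto1-|2z-1|$ composed $\log_2k$ times. This ReLU network maps each interval $[i/k,(i+1)/k]$ affinely onto $[0,1]$. Let $\varsigma(z)=\min\{\max\{z+\frac12,0\},1\}$ be the hard sigmoid. The actor is $\pi_w(\cdot|s)=\mathcal N(m_w(s),\sigma^2I_q)$, where

$$
\begin{aligned}
u(s)&=\mathsf T_{M^8}(s^{(1)}),\\
h_w(s)&=\frac1M\sum_{i=1}^M\varsigma\big(\beta\,(u(s)-w_i^\top\phi(s))\big),\\
m_w(s)&=\chi(h_w(s)),\qquad \chi=(\mathsf T_1,\mathsf T_N,\dots,\mathsf T_{N^{q-1}}).
\end{aligned}\tag{1}
$$

Here $s^{(1)}$ is the first coordinate of $s$. Thus a cell code and one high-frequency feature feed a dense hidden layer, which is followed by a fixed output map. For scalar actions the output map is the identity.

The depth is $\mathcal O(q\log N)$. The trained parameters are the $N^{p+q}$ hidden weights $w_{B,i}$, indexed by cell $B$ and unit $i$. Derivatives are computed by backpropagation, with a one-sided derivative at each kink.

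## 4 Actor Critic Algorithm

We use the following parameters, whose exponents are not optimized:

$$\sigma=1/N,\quad \beta=M^{18},\quad \eta=M^{-8},\quad \zeta=M^{-9},\quad n=N^pM^{18},\quad K=M^{11}.\tag{2}$$

Given a gradient estimate $g_k$, the actor step is

$$w_{k+1}=\operatorname{clip}_{[1/N,\,1-1/N]}(w_k+\eta g_k)+\zeta U_k.\tag{3}$$

Clipping is entrywise, and $U_k$ has fresh independent entries uniform on $[-1,1]$. The perturbation is smaller than the step size and serves only to break ties between units. The initial weights are arbitrary numbers in $[0,1]$.

The first algorithm is advantage actor-critic with $H$-step returns, where $H=\lceil7\log M/(1-\gamma)\rceil$.

> **Algorithm 1: On-policy actor-critic.** For $k=0,1,2,\dots$:
>
> 1. Fit a critic $\hat V:\mathcal S\to[0,\frac1{1-\gamma}]$ to past data by any method.
> 2. Run $n$ episodes of length $2H$ from $\nu$ under $\pi_{w_k}$.
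> 3. In each episode, set $\hat A_t=\sum_{i<H}\gamma^ir_{t+i}+\gamma^H\hat V(s_{t+H})-\hat V(s_t)$.
> 4. Apply (3) with $g_k=\frac{N^p(1-\gamma)}n\sum_{\text{episodes}}\sum_{t<H}\gamma^t\hat A_t\nabla_w\log\pi_{w_k}(a_t|s_t)$.

The second algorithm never resets the environment, and only its critic consumes samples. Given a smoothness $\alpha\ge1$, let $b$ be the largest power of $1/2$ with $b^\alpha\le1/N$. Then $b\ge1/N$ and $b\ge N^{-1/\alpha}/2$. Split $\mathcal S\times\mathcal A$ into cubes of side $b$.

The critic is a polynomial of degree less than $\alpha$ on each cube. Equivalently, it is a trained linear layer on top of fixed threshold and product layers. Put $n'=\lceil N^2b^{-(p+q)}\log^2N\rceil$ and $R=1+\lceil\log N/(1-\gamma)\rceil$.

> **Algorithm 2: Single-trajectory actor-critic with a target network.** Set $\hat Q_0=0$ and let $w^0$ be the initial weights. For $\ell=1,\dots,R$:
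>
> 1. Continue the trajectory for $n'$ steps with exploratory actions $a_t\sim\mathcal N(m_{w^{\ell-1}}(s_t),I_q)$. Store the transitions with $a_t\in\mathcal A$.
> 2. Form targets $y_t=r_t+\gamma\hat Q_{\ell-1}(s_{t+1},a'_t)$, with $a'_t\sim\pi_{w^{\ell-1}}(\cdot|s_{t+1})$.
> 3. Fit $\hat Q_\ell$ to this round's targets by least squares, and truncate it to $[0,\frac1{1-\gamma}]$.
> 4. Starting from $w^{\ell-1}$, apply (3) $K$ times to obtain $w^\ell$. Use $g_k=\frac{N^p}n\sum_{i=1}^n\hat Q_\ell(s_i,a_i)\nabla_w\log\pi_{w_k}(a_i|s_i)$, with independent uniform $s_i$ and $a_i\sim\pi_{w_k}(\cdot|s_i)$. This step does not query the environment.

## 5 Theoretical Analysis: Global Convergence

### 5.1 Assumptions

All assumptions concern the MDP. The letters $C$ and $c$ denote positive constants that may change between lines. They depend only on $p,q,\gamma$ and the constants in the assumptions being used.

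**Assumption 1.** The functions $r$, $P$ and $\nu$ are $L$-Lipschitz in all their arguments, in the maximum norm.

It follows that every state density is at most $1+L$. By the Bellman equations, $Q^\pi$ and $d^\pi$ are bounded and $C$-Lipschitz uniformly in $\pi$, however irregular $\pi$ is. The function $Q^\pi(s,\cdot)$ may have any number of local maxima.

**Assumption 2.** $\nu\ge\nu_0>0$.

This is the usual coverage condition for on-policy gradients. The single-trajectory result uses the next assumption instead.

**Assumption 3.** (i) For some $\alpha\ge1$, the functions $r$ and $P(s'|\cdot,\cdot)$, $s'\in\mathcal S$, have Hölder norm of order $\alpha$ at most $L$. (ii) There are $\tau\ge1$ and $\nu_0>0$ such that, for any history up to time $t$ and any rule for choosing later actions, $s_{t+\tau}$ has conditional density at least $\nu_0$.

The Hölder norm controls derivatives up to order $\lceil\alpha\rceil-1$, so $\alpha=1$ means Lipschitz. Part (ii) gives geometric mixing and state coverage.

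We next state the key lemma. For arrays indexed by $(B,i)$, we use the inner product

$$\langle x,y\rangle=N^{-p}\sum_{B,i}x_{B,i}y_{B,i}$$

and its norm $\|\cdot\|$. Let $X$ be the convex set of arrays with $0\le x_{B,1}\le\dots\le x_{B,M}\le1$ in every cell. Let $X_0\subset X$ consist of those with entries in $[1/N,1-1/N]$. The map $\operatorname{sort}(w)$ sorts the weights within each cell.

For $x\in X$, set $x_{B,0}=0$ and $x_{B,M+1}=1$. For $s\in B$ and $0\le j\le M$, define

$$v_j=\chi(j/M),\qquad \lambda_j(s;x)=x_{B,j+1}-x_{B,j}.$$

The $\lambda_j$ form a probability vector. For bounded measurable $F$, define

$$
\mathcal L_F(x)=\int\sum_{j=0}^M\lambda_j(s;x)F^\sigma(s,v_j)\,ds,\qquad
G^F_{B,j}=N^p\!\int_B\big[F^\sigma(s,v_{j-1})-F^\sigma(s,v_j)\big]ds.
$$

Summation by parts gives

$$\mathcal L_F(y)-\mathcal L_F(x)=\langle G^F,y-x\rangle.\tag{4}$$

Finally, the mean score gradient associated with $F$ is

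$$\Gamma^F(w)=N^p\int\mathbb E_{a\sim\pi_w(\cdot|s)}\big[F(s,a)\nabla_w\log\pi_w(a|s)\big]ds.$$

Call a cell *separated* if its weights are at distance at least $1/\beta$ from each other and from 0 and 1.

**Lemma 1.** Let $w$ have entries in $[0,1]$, and let $F$ be bounded and measurable.

(i) $|\Gamma^F_{B,i}(w)|\le N\|F\|_\infty$.

Suppose also that $F(\cdot,a)$ is $\Lambda$-Lipschitz on each cell, for every $a$. Then:

(ii) $\big|\int F^\sigma(s,m_w(s))\,ds-\mathcal L_F(\operatorname{sort}w)\big|\le2(\Lambda+\|F\|_\infty)M^{-8}$.

(iii) If $B$ is separated and $w_{B,i}$ is its $j$-th smallest weight, then $|\Gamma^F_{B,i}(w)-G^F_{B,j}|\le3\Lambda NM^{-8}$.

The lemma requires nothing of the shape of $F$ in the action.

### 5.2 Main Result

**Theorem 1.** Under Assumptions 1 and 2, for all sufficiently large $N$, every initialization and every $k\ge K$, Algorithm 1 satisfies

$$J^*-\mathbb E\,J(\pi_{w_k})\le C/N.$$

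Hence $\mathcal O(\epsilon^{-11q})$ updates and $\tilde{\mathcal O}(\epsilon^{-p-29q})$ transitions make the last iterate $\epsilon$-optimal in expectation.

Theorem 1 concerns the policy gradient itself, so it holds for any bounded critic. An accurate critic reduces the number of samples to the minimum.

**Theorem 2.** Under Assumptions 1 and 3, for all sufficiently large $N$, every initialization and every initial state, Algorithm 2 satisfies

$$J^*-\mathbb E\,J(\pi_{w^R})\le C/N.$$

Hence one trajectory of length $\mathcal O\big(\epsilon^{-2-(p+q)/\alpha}\log^3(1/\epsilon)\big)$ makes the last iterate $\epsilon$-optimal in expectation. The actor steps use $\tilde{\mathcal O}(\epsilon^{-p-29q})$ evaluations of the critic.

**Theorem 3.** Fix $p,q,\gamma$ and $\alpha\ge1$. For every algorithm that observes $T\ge1$ transitions and returns a stationary policy $\hat\pi$, some MDP satisfying Assumptions 1–3 with $L=\nu_0=\tau=1$ has

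$$J^*-\mathbb E\,J(\hat\pi)\ge c\,T^{-\alpha/(2\alpha+p+q)}.$$

The familiar example with two peaks shows that Theorem 1 is explained neither by the perturbation in (3) nor by the expressiveness of the network.

**Proposition 1.** Let $p=q=1$ and $P\equiv\nu\equiv1$. Let $r=r(a)$ be smooth, with $\max r=1$ and $r(a)=\frac12-(a-\frac14)^2$ on $[0,\frac12]$. For large $N$:

(i) Train the linear actor $\mathcal N(w^\top\phi(s),\sigma^2)$ by (3) with the exact gradient $g=N(1-\gamma)\nabla J$. If its weights start in $[\frac18,\frac38]$, its gap is at least $\frac1{3(1-\gamma)}$ forever.

(ii) Every Gaussian actor with variance $\sigma^2$ whose mean is smooth in its parameters and can represent each constant in $[\frac18,\frac38]$ has $\epsilon_{bias}\ge1/9$, in the sense of Gaur et al. (2024, Assumption 3).

## 6 Proof Sketch of Theorem 1

The argument has two stages. Complete proofs are in the appendix.

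**Linearizing the Critic:** As the state crosses one short piece of the wave $u$, the hidden units switch on one after another. The mean action passes through $v_0,\dots,v_M$, which form a net of $\mathcal A$. The gaps between sorted weights determine the fraction of states that receive each $v_j$. The MDP barely changes along the piece, so the actor behaves like a mixture with weights $\lambda_j$.

The gradient for the unit of rank $j$ is the difference between the critic's values at $v_{j-1}$ and $v_j$. Summed over consecutive units, these differences telescope. They compare two distant actions regardless of the valleys between them.

**Bounding the Last Iterate Gap:** The return of the mixture is smooth and gradient dominated on the convex set of sorted weights. The update (3) does not keep the weights sorted. However, when two units cross, they only exchange labels, and sorting cannot increase the distance to a sorted point. The update therefore obeys the same one-step inequality as projected gradient ascent. A Moreau envelope turns this into a bound on the last iterate.

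Since $\eta\beta\gg1$, one step can move a unit far beyond the width of its own ramp. The dynamics are therefore outside the regime where the network is linearized at initialization.

## 7 Conclusions

A Gaussian actor trained by gradient steps can reach the unrestricted optimum of a non-concave continuous MDP. It does so in the last iterate, and from one trajectory at the minimax sample complexity. The floor $\sqrt{\epsilon_{bias}}$ is therefore not an inherent cost of unimodal policies.

The result has limits. The architecture is designed for the purpose, the variance is fixed, and one layer of the actor is trained, as is one layer of the critic in Algorithm 2. State coverage is assumed. Exponential dependence on dimension is unavoidable for fixed smoothness, by Theorem 3, but our computational exponents are far from tight. Whether randomly initialized, fully trained networks use the same mechanism remains open.

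# Appendix

## A Supplementary Lemmas

We use three standard facts.

**Lemma 2** (Kakade and Langford, 2002). For stationary policies $\pi$ and $\pi'$,

$$(1-\gamma)\big(J(\pi')-J(\pi)\big)=\int d^{\pi'}(s)\big[\mathbb E_{a\sim\pi'(\cdot|s)}Q^\pi(s,a)-V^\pi(s)\big]ds.$$

**Lemma 3** (rearrangement inequality). If $y\in X$ and $\Pi$ permutes the entries within each cell, then $\|\operatorname{sort}(w)-y\|\le\|w-\Pi y\|$ for every $w$.

**Lemma 4** (Freedman, 1975). Let $Z_t$ be martingale differences with $|Z_t|\le A$, and let $W$ be the sum of their conditional variances. For $z,v>0$,

$$\mathbb P\Big(\big|\textstyle\sum_tZ_t\big|\ge z,\ W\le v\Big)\le2\exp\big(-z^2/(2v+2Az)\big).$$

## B Supporting Lemmas

These lemmas and Lemma 1 are proved in Appendix D.

**Lemma 5.** If $Q$ is bounded by $C$ and $C$-Lipschitz on $\mathcal S\times\mathcal A$, some $y\in X_0$ satisfies

$$\sum_j\lambda_j(s;y)Q^\sigma(s,v_j)\ge\max_aQ(s,a)-C'/N\qquad\text{for all }s.$$

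**Lemma 6.** Let $w_k$ follow (3), put $x_k=\operatorname{sort}(w_k)$, and let $\bar g_k$ be the conditional mean of $g_k$ given the past. Let $f:X\to\mathbb R$, let $G$ map $X$ to arrays, and let $f^*\in\mathbb R$. Suppose the following hold with constants $C$ and $c\in(0,1]$ independent of $N$.

(a) The quantities $|f|$, $|f^*|$ and $|G_{B,j}|$ are at most $C$. For $x,y\in X$,

$$|f(y)-f(x)|\le C\sqrt M\|y-x\|,\qquad |f(y)-f(x)-\langle G(x),y-x\rangle|\le CM\|y-x\|^2.$$

(b) For every $x\in X$, some $y\in X_0$ has $\langle G(x),y-x\rangle\ge c\,(f^*-f(x))$.

(c) We have $\mathbb E\|g_k\|^2\le CM^3$, and the entries of $\bar g_k$ are at most $CM$ in absolute value. In each separated cell $B$, the entry of $\bar g_k$ for the unit of rank $j$ is within $CM^{-6}$ of $G_{B,j}(x_k)$.

Then $\mathbb Ef(x_k)\ge f^*-C'/M$ for all large $N$ and all $k\ge K$.

For $x\in X$, let $\bar\pi_x(\cdot|s)=\sum_j\lambda_j(s;x)\,\mathcal N(v_j,\sigma^2I_q)$. This mixture policy appears only in the analysis.

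**Lemma 7.** Let Assumptions 1 and 2 hold.

(i) If $x=\operatorname{sort}(w)\in X$, then

$$\|Q^{\pi_w}-Q^{\bar\pi_x}\|_\infty+\|d^{\pi_w}-d^{\bar\pi_x}\|_\infty+|J(\pi_w)-J(\bar\pi_x)|\le CM^{-8}.$$

(ii) Put $f(x)=(1-\gamma)J(\bar\pi_x)$, and let $G(x)=G^F$ with $F=d^{\bar\pi_x}Q^{\bar\pi_x}$. Conditions (a) and (b) of Lemma 6 hold with $f^*=(1-\gamma)J^*-C/N$.

For Algorithm 2, define the regression target

$$Q_\ell(s,a)=r(s,a)+\gamma\int P(s'|s,a)\,\hat Q_{\ell-1}^\sigma\big(s',m_{w^{\ell-1}}(s')\big)ds'.\tag{5}$$

**Lemma 8.** Let Assumptions 1 and 3 hold, and let $N$ be large. Conditionally on earlier rounds, with probability at least $1-1/N$, we have $\|\hat Q_\ell-Q_\ell\|_\infty\le C/N$, and $\hat Q_\ell(\cdot,a)$ is $CN$-Lipschitz on each cell for every $a$.

## C Proof of the Main Results

### C.1 Proof of Theorem 1

We verify condition (c) of Lemma 6 for the pair $f,G$ of Lemma 7. Write $w=w_k$ and condition on the past.

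*Mean.* We have

$$\mathbb E[\hat A_t\mid s_t,a_t]=Q^{\pi_w}(s_t,a_t)-\hat V(s_t)+\mathcal O(\gamma^H)$$

uniformly in $(s_t,a_t)$. The baseline contributes nothing, because the score has conditional mean zero. Omitting the times $t\ge H$ changes the discounted state density by at most $C\gamma^H$. Therefore

$$\bar g_k=\Gamma^F(w)+\Gamma^{F'}(w),\qquad F=d^{\pi_w}Q^{\pi_w},\qquad \|F'\|_\infty\le C\gamma^H\le CM^{-7}.$$

Recall that $N\le M$. By Lemma 1(i), the entries of $\bar g_k$ are at most $CM$, and those of $\Gamma^{F'}$ are at most $CM^{-6}$. The function $F$ is $C$-Lipschitz. In a separated cell, Lemma 1(iii) places the entry of $\Gamma^F$ of rank $j$ within $CM^{-7}$ of $G^F_{B,j}$. By Lemma 7(i), the latter is within $CM^{-8}$ of $G_{B,j}(x_k)$.

*Second moment.* Each $s_t$ has density at most $1+L$. Inequality (7) in Appendix D.1 then gives

$$\mathbb E\,|\nabla_w\log\pi_w(a_t|s_t)|_2^2\le CM\beta/\sigma^2.$$

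Since $\hat A_t$ is bounded, Jensen's inequality in $t$ and independence of the episodes give

$$\mathbb E\|g_k\|^2\le\|\bar g_k\|^2+\frac{CN^pM\beta}{n\sigma^2}\le CM^3.\tag{6}$$

Lemma 6 now yields $\mathbb EJ(\bar\pi_{x_k})\ge J^*-C/N$, and Lemma 7(i) transfers this to $\pi_{w_k}$. The first $K$ updates use $2HnK=\tilde{\mathcal O}(N^{p+29q})$ transitions. Take $N$ of order $1/\epsilon$. ∎

### C.2 Proof of Theorem 2

Define the actor's error in round $\ell$ by

$$e_\ell=\int\big[\max_aQ_\ell(s,a)-Q_\ell^\sigma(s,m_{w^\ell}(s))\big]ds.$$

The integrand is nonnegative and bounded.

Condition on the data up to step 3 of this round, and suppose that the event of Lemma 8 holds. Apply Lemma 6 with $F=\hat Q_\ell$ and

$$f=\mathcal L_F,\qquad G\equiv G^F,\qquad f^*=\max_{X_0}f.$$

Conditions (a) and (b) follow from (4). We have $\bar g_k=\Gamma^F(w_k)$, so Lemma 1 with $\Lambda=CN$ gives the bounds on the mean in (c). The second moment is bounded as in (6). Thus $\mathbb Ef(\operatorname{sort}w^\ell)\ge f^*-C/M$.

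The function $Q_\ell$ is $C$-Lipschitz by (5). Lemmas 5 and 8 give $f^*\ge\int\max_aQ_\ell\,ds-C/N$. By Lemma 1(ii) and Lemma 8, the conditional mean of $e_\ell$ is then at most $C/N$. The event of Lemma 8 fails with probability at most $1/N$, so

$$\mathbb Ee_\ell+\mathbb E\|\hat Q_\ell-Q_\ell\|_\infty\le C/N.$$

Subtracting the Bellman optimality equation from (5) and using $P\le1+L$, we get

$$\|Q_{\ell+1}-Q^*\|_\infty\le\gamma\|Q_\ell-Q^*\|_\infty+\|\hat Q_\ell-Q_\ell\|_\infty+(1+L)e_\ell.$$

Since $\gamma^{R-1}\le1/N$, it follows that $\mathbb E\|Q_R-Q^*\|_\infty\le C/N$. Lemma 2, with $\pi$ optimal and $\pi'=\pi_{w^R}$, gives

$$(1-\gamma)\big(J^*-J(\pi_{w^R})\big)\le2\|Q_R-Q^*\|_\infty+(1+L)e_R.$$

Take expectations. The trajectory has length $Rn'\le CN^{2+(p+q)/\alpha}\log^3N$, and the actor steps evaluate the critic $RKn$ times. ∎

### C.3 Proof of Theorem 3

Take $P\equiv\nu\equiv1$ and Bernoulli rewards. Let $1/\delta\ge2$ be an integer, and split $\mathcal S$ and $\mathcal A$ into cubes of side $\delta$. On each state cube $B$ and each action cube $I$, place rescaled copies $\psi_B$ and $\psi_I$ of fixed smooth bumps, nonnegative and with maximum 1. Choose an action cube $I_B$ uniformly and independently for each $B$, and set

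$$r(s,a)=\tfrac12+c_0\delta^\alpha\sum_B\psi_B(s)\psi_{I_B}(a).$$

For a small constant $c_0$, Assumptions 1–3 hold and $r\le3/4$.

Fix $B$ and the choices in all other state cubes. Let $\mathbb P_I$ be the law of the experiment when $I_B=I$, and let $\mathbb P_0$ be its law with no bump on $B$. Let $T_I$ count the visits to $B\times I$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_I)\le C\delta^{2\alpha}\,\mathbb E_0T_I,\qquad\sum_I\mathbb E_0T_I=T\delta^p.$$

Let $\omega_I$ be the probability that $\hat\pi$ plays in $I$ when the state has density proportional to $\psi_B$. Then $\sum_I\omega_I=1$. By the inequalities of Pinsker and Jensen,

$$\delta^q\sum_I\mathbb E_I\,\omega_I\le\delta^q+\sqrt{CT\delta^{2\alpha+p+q}}.$$

Choose $1/\delta=\lceil C'T^{1/(2\alpha+p+q)}\rceil$, with $C'$ large enough that the right side is at most $3/4$. Each $B$ then contributes at least $c\delta^{\alpha+p}$ to the expected gap, averaged over the random MDP. Summing over the $\delta^{-p}$ state cubes gives $c\delta^\alpha$, and some MDP in the family attains this average. ∎

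### C.4 Proof of Proposition 1

As $N\to\infty$, uniformly on $[\frac18,\frac38]$,

$$r^\sigma(a)\le\tfrac12+o(1),\qquad (r^\sigma)'(a)=-2(a-\tfrac14)+o(1).$$

(i) Here $g_B=(r^\sigma)'(w_B)$. If $|w_B-\frac14|\le\frac18$, then after one step this distance is at most $(1-2\eta)/8+o(\eta)+\zeta$. This is at most $1/8$, since $\zeta=\eta/M$. The mean reward therefore stays below $2/3$, while the optimal reward is 1.

(ii) The derivative $(r^\sigma)'$ vanishes at some point of the interval. At a parameter representing that constant mean, $\nabla J=0$, so the compatible approximation of the advantage is zero. The advantage of an optimal action is at least $1/3$, and its square is a lower bound on $\epsilon_{bias}$. ∎

## D Proof of Supporting Lemmas

### D.1 Proof of Lemma 1

Fix all state coordinates except the first, and split the first into *pieces* of length $M^{-8}$. Each piece lies in one cell, and $u$ maps it affinely onto $[0,1]$. So $u$ is uniform on each piece.

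Since $|\chi'|_2\le\sum_{i<q}N^i\le M$,

$$\Big|\frac{\partial m_w(s)}{\partial w_{B,i}}\Big|_2\le\beta\,\mathbf 1\Big\{s\in B,\ |u(s)-w_{B,i}|\le\frac1{2\beta}\Big\}.\tag{7}$$

Call the set on the right the *ramp* of unit $i$. It fills at most a fraction $1/\beta$ of each piece. Differentiating the Gaussian density gives

$$\nabla_aF^\sigma(s,a)=\sigma^{-1}\mathbb E[F(s,a+\sigma\xi)\xi],\qquad|\nabla_aF^\sigma|_2\le N\|F\|_\infty.$$

Consequently,

$$\Gamma^F_{B,i}(w)=N^p\int_B\nabla_aF^\sigma(s,m_w(s))\cdot\frac{\partial m_w(s)}{\partial w_{B,i}}\,ds.\tag{8}$$

Part (i) follows from (7) and (8).

For the other parts, define $\tilde F$ by replacing $s^{(1)}$ in $F$ with the midpoint of its piece. Then $\|F-\tilde F\|_\infty\le\Lambda M^{-8}$.

Outside the ramps, $m_w(s)=v_j$, where $j$ is the number of weights of the cell below $u(s)$. This number equals $j$ on exactly a fraction $\lambda_j(s;\operatorname{sort}w)$ of each piece. The ramps fill at most a fraction $M/\beta$. Hence the error in (ii) for $\tilde F$ is at most $2\|F\|_\infty M/\beta$. Returning to $F$ adds at most $2\Lambda M^{-8}$, which proves (ii).

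Now let $B$ be separated. Its ramps are disjoint up to endpoints, and each is traversed completely on every piece. On the ramp of the unit $i$ of rank $j$, the value $h_w$ increases with $u$ from $(j-1)/M$ to $j/M$. The map $\chi$ is affine on that interval, and $\partial m_w/\partial w_{B,i}=-\partial m_w/\partial u$.

For $\tilde F$, the average of the integrand of (8) over a piece is therefore

$$-\int_{\rm ramp}\frac{d}{du}\tilde F^\sigma(s,m_w)\,du=\tilde F^\sigma(s,v_{j-1})-\tilde F^\sigma(s,v_j).$$

Thus $\Gamma^{\tilde F}_{B,i}=G^{\tilde F}_{B,j}$ exactly. Replacing $\tilde F$ by $F$ changes the left side by at most $N\Lambda M^{-8}$, by (i). It changes the right side by at most $2\Lambda M^{-8}$. This proves (iii). ∎

### D.2 Proof of Lemma 5

We first show that the $v_j$ form a $1/N$-net of $\mathcal A$. Given $a\in\mathcal A$, choose a grid interval of length $1/N$ containing its first coordinate. The map $\mathsf T_N$ sends this interval affinely onto $[0,1]$. So a subinterval of length $N^{-2}$ is sent onto a grid interval containing the second coordinate. After $q$ such choices, we have an interval $[j/M,(j+1)/M]$ that $\chi$ maps into a grid cube containing $a$. Hence $|v_j-a|_\infty\le1/N$.

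For each cell, choose $v_j$ within $1/N$ of a maximizer of $Q$ at the cell's center. Since $Q$ is Lipschitz and $\sigma=1/N$, we have $Q^\sigma(s,v_j)\ge\max_aQ(s,a)-C/N$ throughout the cell. Set the first $j$ entries of $y$ in this cell to $1/N$, and the others to $1-1/N$. Then $\lambda_j(s;y)\ge1-2/N$, and boundedness of $Q$ completes the proof. ∎

### D.3 Proof of Lemma 6

Put $\rho=M^2$ and $\theta=M^{-4}$. Take $N$ large enough that $\rho$ exceeds the factor $CM$ in (a). For $k\ge1$, define

$$\Delta_k=f^*-f(x_k),\qquad\Psi_k=\min_{y\in X_0}\big\{f^*-f(y)+\rho\|x_k-y\|^2\big\}.$$

Let $y_k$ be a minimizer. Choose a within-cell permutation $\Pi_k$ with $w_k=\Pi_kx_k$. Both are determined by the past.

*Step 1: few cells fail to be separated.* Condition on everything before the perturbation $U_{k-1}$. Two given weights of $w_k$ are within $1/\beta$ of each other with probability at most $1/(\beta\zeta)=M^{-9}$. All weights are at distance at least $1/N-\zeta\ge1/\beta$ from 0 and 1. So the fraction $\varepsilon_k$ of non-separated cells has $\mathbb E\varepsilon_k\le M^{-7}$. The entries of $y_k-x_k$ are at most 1 in absolute value, so (a) and (c) give

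$$\mathbb E\big|\langle\bar g_k-\Pi_kG(x_k),\ \Pi_k(y_k-x_k)\rangle\big|\le CM^{-5}+CM^2\,\mathbb E\varepsilon_k\le CM^{-5}.\tag{9}$$

*Step 2: symmetry acts as a projection.* Lemma 3 gives $\|x_{k+1}-y_k\|\le\|w_{k+1}-\Pi_ky_k\|$. Clipping does not increase the distance to $\Pi_ky_k$. The perturbation is centered and has squared norm at most $M\zeta^2$. Hence

$$\mathbb E\|x_{k+1}-y_k\|^2\le\mathbb E\Big[\|x_k-y_k\|^2-2\eta\langle\bar g_k,\Pi_k(y_k-x_k)\rangle\Big]+C\eta^2M^3+M\zeta^2.$$

By (2), the last two terms are at most $C\eta M^{-5}$. By (a),

$$\langle G(x_k),y_k-x_k\rangle\ge f(y_k)-f(x_k)-\rho\|y_k-x_k\|^2=\Delta_k-\Psi_k.$$

Use $y_k$ as a candidate in the definition of $\Psi_{k+1}$, and apply (9). This gives

$$\mathbb E\Psi_{k+1}\le\mathbb E\Psi_k-2\rho\eta\,\mathbb E(\Delta_k-\Psi_k)+C\rho\eta M^{-5}.\tag{10}$$

*Step 3: gradient domination.* Let $y$ be given by (b) at $x_k$. Let $x'\in X_0$ be the clipped version of $x_k$, so its entries differ from those of $x_k$ by at most $\zeta$. The point $z=(1-\theta)x'+\theta y$ lies in $X_0$ and satisfies

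$$\langle G(x_k),z-x_k\rangle\ge c\theta\Delta_k-CM\zeta,\qquad\|z-x_k\|^2\le M(\theta+\zeta)^2.$$

Using $z$ as a candidate in $\Psi_k$ and applying (a),

$$\Psi_k\le(1-c\theta)\Delta_k+CM\zeta+2\rho M(\theta+\zeta)^2\le(1-c\theta)\Delta_k+CM^{-5}.$$

In particular $\Psi_1\le C$. With $\kappa=c\theta/(1-c\theta)$, the inequality rearranges to $\Delta_k-\Psi_k\ge\kappa\Psi_k-CM^{-5}$. Substituting in (10),

$$\mathbb E\Psi_{k+1}\le(1-2\rho\eta\kappa)\,\mathbb E\Psi_k+C\rho\eta M^{-5}.$$

Here $\kappa\ge cM^{-4}$ and $2cM^{-10}\le2\rho\eta\kappa\le1$. For $k\ge M^{11}$, it follows that

$$\mathbb E\Psi_k\le Ce^{-2c(k-1)M^{-10}}+C/M\le C'/M.$$

*Step 4: the iterate itself.* The Lipschitz bound in (a) gives

$$\Delta_k\le\Psi_k+C\sqrt M\|x_k-y_k\|-\rho\|x_k-y_k\|^2\le\Psi_k+C/M.$$

Taking expectations proves the lemma. ∎

### D.4 Proof of Lemma 7

Let $P_\pi(s'|s)\le1+L$ be the state transition density under $\pi$. The equation $d^\pi=(1-\gamma)\nu+\gamma d^\pi P_\pi$ implies

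$$d^{\pi'}-d^\pi=\gamma(d^{\pi'}-d^\pi)P_{\pi'}+\gamma d^\pi(P_{\pi'}-P_\pi).$$

Taking $L^1$ norms bounds $\|d^{\pi'}-d^\pi\|_1$. Taking supremum norms and using $P_{\pi'}\le1+L$ then gives

$$\|d^{\pi'}-d^\pi\|_\infty\le C\|d^\pi(P_{\pi'}-P_\pi)\|_\infty.\tag{11}$$

Below, $d$, $Q$ and $V$ refer to $\bar\pi_x$.

*Part (i).* For fixed $s'$, apply Lemma 1(ii) to $F(s,a)=d(s)P(s'|s,a)$. This shows that $\|d(P_{\pi_w}-P_{\bar\pi_x})\|_\infty\le CM^{-8}$, and (11) gives the bound on the densities.

For fixed $(s,a)$, apply the same lemma to $F(s',a')=P(s'|s,a)Q(s',a')$. Subtracting the two Bellman equations gives

$$\|Q^{\pi_w}-Q\|_\infty\le\gamma\|Q^{\pi_w}-Q\|_\infty+CM^{-8}.$$

A third application, to $F=\nu Q$, bounds the difference of the returns.

*Part (ii), condition (a).* Boundedness is immediate. Put

$$\Theta=\int\sum_j|\lambda_j(s;y)-\lambda_j(s;x)|\,ds\le2\sqrt M\|y-x\|.$$

By Lemma 2,

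$$f(y)-f(x)=\int d^{\bar\pi_y}(s)\sum_j\big(\lambda_j(s;y)-\lambda_j(s;x)\big)Q^\sigma(s,v_j)\,ds,$$

which is at most $C\Theta$ in absolute value. By (4), the same expression with $d$ in place of $d^{\bar\pi_y}$ equals $\langle G(x),y-x\rangle$. By (11), $\|d^{\bar\pi_y}-d\|_\infty\le C\Theta$. The remainder is therefore at most $C\Theta^2$.

*Part (ii), condition (b).* Take $y$ from Lemma 5 applied to $Q$, and let $\pi^*$ be optimal. The function $\max_aQ-V$ is nonnegative. Also $d\ge c\,d^{\pi^*}$ with $c=(1-\gamma)\nu_0/(1+L)$. By (4) and Lemma 2,

$$
\begin{aligned}
\langle G(x),y-x\rangle&\ge\int d\,\big(\max_aQ-V\big)\,ds-C/N\\
&\ge c\int d^{\pi^*}\big(\max_aQ-V\big)\,ds-C/N\\
&\ge c\big((1-\gamma)J^*-f(x)\big)-C/N.
\end{aligned}
$$

This is (b) with $f^*=(1-\gamma)J^*-C/(cN)$. ∎

### D.5 Proof of Lemma 8

Condition on the earlier rounds. By (5) and Assumption 3(i), $Q_\ell$ has Hölder norm at most $C$. Its values lie in $[0,\frac1{1-\gamma}]$.

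Fix a critic cube $\Omega$. Let $\psi$ list a basis of the polynomials of degree less than $\alpha$, orthonormal for the uniform law on $\Omega$ and set to zero outside $\Omega$. By rescaling, $|\psi|\le C$ and $|\nabla\psi|\le C/b$ on $\Omega$. Taylor's theorem gives coefficients $\vartheta$ with $|\vartheta|\le C$ and

$$|Q_\ell-\vartheta^\top\psi|\le Cb^\alpha\le C/N\quad\text{on }\Omega.$$

Number the steps of the round $t=1,\dots,n'$, and write $z_t=(s_t,a_t)$ with $a_t$ unclipped. Let $\mathcal F_t$ contain the history through $z_t$ and the targets before time $t$. The conditional density of $z_{t+1}$ given $\mathcal F_t$ is at most $C$. By Assumption 3(ii) and the unit exploration variance, the conditional density of $z_{t+\tau}$ given $\mathcal F_t$ lies between $c$ and $C$ on $\mathcal S\times\mathcal A$.

Put $S=n'b^{p+q}\ge N^2\log^2N$. We apply Lemma 4 entrywise, with $z=S/N$ and $v=CS$, to three martingales.

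1. Center $\mathbf 1\{z_t\in\Omega\}$ given $\mathcal F_{t-1}$, for $t\ge2$. Each conditional variance is at most $Cb^{p+q}$. It follows that $\Omega$ is visited at most $CS$ times.

2. Center $\psi(z_t)\psi(z_t)^\top$ given $\mathcal F_{t-\tau}$, for $t=1+\tau,1+2\tau,\dots$. Each conditional mean dominates $cb^{p+q}I$, and each entry has conditional variance at most $Cb^{p+q}$. For large $N$, this gives $\Sigma:=\sum_t\psi(z_t)\psi(z_t)^\top\succeq cSI$.

3. The terms $\psi(z_t)(y_t-Q_\ell(z_t))$ are centered given $\mathcal F_t$, with conditional variance at most $C\,\mathbf 1\{z_t\in\Omega\}$. On the event in item 1, their sum has norm at most $CS/N$.

Each application fails with probability at most $2\exp(-c\log^2N)$. There are at most $N^{p+q}$ cubes, so for large $N$ all these bounds hold together with probability at least $1-1/N$.

On this event, the least squares coefficients satisfy

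$$|\hat\vartheta-\vartheta|=\Big|\Sigma^{-1}\sum_t\psi(z_t)\big(y_t-\vartheta^\top\psi(z_t)\big)\Big|\le C/N.$$

The fitted polynomial is therefore within $C/N$ of $Q_\ell$ on $\Omega$, and it is $C/b$-Lipschitz there. Truncation preserves both properties. Since $b\ge1/N$ and both grids are dyadic, every actor cell lies in one state cube of the critic. This gives the stated Lipschitz bound. ∎
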